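# Lift-Free Group Equivariant Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a group equivariant conditional neural process (EquivCNP) on a two-point homogeneous space can do without lifting its inputs to the group. A lift-free model keeps scalar channels on the input space and uses only invariant kernels and pointwise maps. For each such space, with its full isometry group, and each bound on the context size, we find the least number of kernel layers needed to approximate all continuous equivariant predictors on compact sets. Two layers suffice in constant curvature, and three suffice on complex hyperbolic spaces and the complex projective plane. On all the other spaces, three layers handle three context points, but no depth handles four. We also treat every connected homogeneous space of a Lie group with compact stabilizer. If the context has at least as many points as the dimension, then outside a null set of tasks, three layers approximate every predictor that has the symmetries of the kernels. Throughout, width is unrestricted and integrals are exact.

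## 1 Introduction

Symmetry can be built into a neural network in two simple ways. One lifts the data to the symmetry group and convolves there (Cohen & Welling, 2016; Finzi et al., 2020). The other stays on the input space and uses invariant kernels, such as radial filters. The second way avoids storing or sampling a frame at each point, but its filters are far more constrained.

Both ways appear in the meta-learning model EquivCNP of Kawano et al. (2021). Their decomposition theorem writes an equivariant prediction map as

$$\Phi(Z)=\rho\Big(\sum_i\phi(y_i)\,\psi(\cdot,x_i)\Big).$$

The encoder uses an invariant kernel $\psi$ on the input space. The theorem asks only that the decoder $\rho$ be continuous and equivariant, and the implementation builds it by lifting to the group.

This raises two questions: (1) can the decoder also be built from invariant kernels? (2) if so, how many layers does it need?

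We answer both on all two-point homogeneous spaces, where the invariant kernels are exactly the radial ones. These include Euclidean spaces, spheres and hyperbolic spaces. They also include $\mathbb CP^n$, the space of planar shapes with $n+2$ landmarks and of pure quantum states. First, we state the optimal depth for every such space and every context size. Next, we construct four-point contexts that defeat lift-free models of every depth. Finally, we show on general homogeneous spaces that, for large enough contexts, such failures are confined to a null set.

## 2 Related Work

### 2.1 Universality of equivariant networks

Yarotsky (2018), Kumagai & Sannai (2020) and Dym & Maron (2021) prove universality for continuous groups using directional or group-indexed features. Pacini et al. (2025) study how universality relates to separation power. Isotropic filters are used in practice by Esteves et al. (2018) and Defferrard et al. (2020).

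The closest results concern distance-based message passing on Euclidean point clouds. It is incomplete (Pozdnyakov & Ceriotti, 2022) but generically complete (Hordan et al., 2024), and it becomes complete when run on tuples (Delle Rose et al., 2023). Those models pass messages among the data points. An EquivCNP carries features on the whole input space, and we show that this removes every Euclidean counterexample with a finite context. Our lower bounds therefore need a different mechanism.

### 2.2 Equivariant neural processes

Conditional neural processes are due to Garnelo et al. (2018). Gordon et al. (2020) introduced the functional encoder for translations, and Kawano et al. (2021) extended it to other groups. Holderrieth et al. (2021) use steerable decoders, and Young (2026) studies the representational capacity of neural processes. To our knowledge, no earlier work determines the depth needed by a lift-free decoder.

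### 2.3 Geometric antecedents

Mendes & Radeschi (2020a,b) studied algebras closed under the Laplacian and their relation to Jordan algebras. Our four-point examples rest on two known phenomena. An isometry of an orbit space need not lift (Mendes, 2020), and the octonionic Hopf fibres are not the orbits of a group of isometries (see Radeschi, 2014). The threshold at four points parallels Cohn's (1954) theorem that reversible polynomials in three variables are Jordan polynomials, which fails for four variables. Our two-layer example is a geometric version of the partial transposes in Hartfiel & Loewy (1984). We also use the triangle invariant of Brehm (1990).

## 3 Depth Theorem

We begin with notation. Let $X=G/G_o$ be connected and of positive dimension, where $G$ is a Lie group and the stabilizer $G_o$ of the origin $o$ is compact. Fix an invariant Riemannian metric with distance $d$, volume $du$ and Laplacian $\Delta$. Write $\Gamma(f,f')=\langle\nabla f,\nabla f'\rangle$.

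Fix $M\ge1$. A *context* $Z$ is a list of between $1$ and $M$ pairs $(x_i,y_i)\in X\times\mathbb R$, in which inputs may repeat. A *task* $(Z,x)$ consists of a context and a target point. Tasks form the space

$$\mathcal T_M=\bigsqcup_{j=1}^M(X\times\mathbb R)^j\times X .$$

Two tasks are *congruent* if they differ by an element of $G$ and a reordering of the context. A *$G$-predictor* is a continuous function $\Phi:\mathcal T_M\to\mathbb R$ that agrees on congruent tasks. Thus $Z\mapsto\Phi(Z,\cdot)$ is permutation-invariant and $G$-equivariant.

A *kernel* is a bounded continuous function $k:X^2\to\mathbb R$ with $k(gx,gu)=k(x,u)$ for $g\in G$ and $\int|k(x,u)|\,du<\infty$. Put

$$(k*h)(Z,x)=\int k(x,u)\,h(Z,u)\,du,\qquad \phi(y)=(1,y,\dots,y^M).$$

**Definition 1 (Lift-free models).** The class $\mathcal N_1$ consists of the functions

$$\varphi\Big(\sum_i\phi(y_i)\psi_1(x,x_i),\ \dots,\ \sum_i\phi(y_i)\psi_c(x,x_i)\Big).$$

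The argument of $\varphi$ is the *encoder*. The class $\mathcal N_{L+1}$ consists of the functions

$$\varphi(h_1,\dots,h_c,\ k_1*h_1,\dots,k_c*h_c),\qquad h_j\in\mathcal N_L .$$

Here $c$ is arbitrary, $\varphi$ is continuous, and the $\psi_j$ and $k_j$ are kernels.

The depth $L$ counts kernel layers, including the encoder. On a compact set of contexts, every channel is bounded uniformly in $x$. Each $\varphi$ can therefore be replaced by a ReLU network with arbitrarily small error.

**Definition 2 (Optimal depth).** $L(X,M)$ is the least $L$ such that $\mathcal N_L$ approximates every $G$-predictor uniformly on every compact subset of $\mathcal T_M$. It is $\infty$ if there is no such $L$.

A space is *two-point homogeneous* if its isometry group is transitive on pairs at each given distance. Up to scale, these spaces are exactly those in the following table (Wolf, 2011, §8.12). Here $\mathbb H$ and $\mathbb O$ denote the quaternions and octonions.

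**Theorem 1 (Depth Theorem).** *Let $X$ be two-point homogeneous and let $G$ be its full isometry group. Then $L(X,M)$ is as follows.*

| $X$ | $M=1$ | $M=2$ | $M=3$ | $M\ge4$ |
|---|:-:|:-:|:-:|:-:|
| $\mathbb R^n,\ S^n,\ \mathbb RP^n,\ \mathbb RH^n$ | 1 | 2 | 2 | 2 |
| $\mathbb CP^2$; $\mathbb CH^n$ $(n\ge2)$ | 1 | 2 | 3 | 3 |
| $\mathbb CP^n$ $(n\ge3)$; $\mathbb HP^n,\ \mathbb HH^n$ $(n\ge2)$; $\mathbb OP^2,\ \mathbb OH^2$ | 1 | 2 | 3 | $\infty$ |

*In the last row there are a four-point context, two targets and a predictor with values in $[-1,1]$ such that every lift-free model has error at least $1$ at one of the targets.*

The obstruction disappears when lifts are allowed, by a standard argument (compare Kumagai & Sannai, 2020). Stone–Weierstrass approximates $\Phi(\cdot,o)$ on compact sets by a function of finitely many sums $\sum_i\phi(y_i)\chi(x_i)$ with $\chi\in C_c(X)$. Evaluate this function at $g^{-1}Z$ and average over the lifts $\{g:go=x\}$.

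For a general group, the kernels may have more symmetry than $G$. Let $\widehat G$ be the group of bijections of $X$ that preserve every $G$-orbit in $X^2$. This is the 2-closure of Wielandt (1969). It consists of isometries and preserves all kernels, so every lift-free model is a $\widehat G$-predictor. For example, $\widehat{SE(n)}=E(n)$ for $n\ge2$.

Call $(Z,x)$ *regular* if some encoder with smooth kernels, viewed as a function of the target with $Z$ fixed, is an immersion at $x$.

**Theorem 2.** *Let $X=G/G_o$ be connected, with $G_o$ compact.*

1. *On each compact set of regular tasks, $\mathcal N_3$ uniformly approximates every $\widehat G$-predictor. In general, $\mathcal N_2$ does not.*
2. *Regular tasks form an open set. If $\dim X\le j\le M$, then almost every $(x_1,\dots,x_j,x)$ gives a regular task for all choices of labels.*

The lower bounds of Theorem 1 are proved in Section 5. The remaining proofs are in Appendices A and B.

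## 4 Separation by Lift-Free Models

Section 4.1 reduces approximation to separating tasks. Section 4.2 collects the geometry that we need.

### 4.1 Indistinguishable tasks

Write $(Z,x)\sim_L(Z',x')$ if every member of $\mathcal N_L$ agrees on the two tasks.

**Lemma 1.** *On a compact set of tasks, the uniform closure of $\mathcal N_L$ consists of the continuous functions that are constant on $\sim_L$-classes. If two noncongruent tasks are $\sim_L$-equivalent, there is a predictor with values in $[-1,1]$ that every member of $\mathcal N_L$ misses by at least $1$ on one of them.*

*Proof.* The class $\mathcal N_L$ is an algebra of continuous functions containing the constants, so Stone–Weierstrass gives the first claim. The action of $G$ is proper, so congruence is a closed relation. A suitable function of the distance to one congruence class then takes the values $1$ and $-1$ on the two tasks. ∎

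The next lemma is a continuous form of the usual back-and-forth property of colour refinement.

**Lemma 2.** *If $(Z,x)\sim_{L+1}(Z',x')$, then every $u\in X$ has a partner $u'$ with $(x',u')\in G(x,u)$ and $(Z,u)\sim_L(Z',u')$.*

*Proof.* The set $O=\{u':(x',u')\in G(x,u)\}$ is compact. Suppose it contains no partner. Then there are finitely many $h_j\in\mathcal N_L$ and $\delta>0$ such that $D=\sum_j(h_j-h_j(Z,u))^2$ satisfies $D(Z',\cdot)>2\delta$ on $O$. The function $h=\max(\delta-D,0)$ lies in $\mathcal N_L$. It is positive at $(Z,u)$, and $h(Z',\cdot)$ vanishes within some distance $r>0$ of $O$.

Since $O$ is invariant under the stabilizer of $x'$, the formula $k(gx',gv)=\max(r-d(v,O),0)$ defines a kernel. Then $k*h$ is positive at $(Z,x)$ and zero at $(Z',x')$, a contradiction. ∎

Context points may be tied in both distance and label. The following lemma resolves ties without an extra layer. For a vector-valued map $c$, let $\Gamma(c)$ be the Gram matrix of the gradients of its coordinates.

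**Lemma 3.** *Let a finite group $S$ act linearly on $\mathbb R^N$, and let $c,c'$ be smooth $\mathbb R^N$-valued maps near $x,x'$. Suppose that for a dense set of $u$ near $x$ there is $u'$ with $d(x',u')=d(x,u)$ and $c'(u')\in Sc(u)$. Suppose the same with the two sides exchanged. Then some $\tau\in S$ satisfies*

$$c'(x')=\tau c(x),\qquad \Gamma(c')(x')=\Gamma(\tau c)(x).$$

*Proof.* By compactness, $Sc(\overline B(x,r))=Sc'(\overline B(x',r))$ for small $r$. Put $v=c'(x')$, $S_0=\{\tau:\tau c(x)=v\}$ and $S_0'=\{\tau:\tau v=v\}$. Letting $r\to0$ shows that $S_0\neq\emptyset$.

For $\xi\in\mathbb R^N$, maximize $\xi\cdot(\,\cdot-v)$ over the part of the common set near $v$. Dividing by $r$ and letting $r\to0$ gives

$$\max_{\tau\in S_0}\xi^\top\Gamma(\tau c)(x)\,\xi=\max_{\tau'\in S_0'}\xi^\top\Gamma(\tau'c')(x')\,\xi .$$

So $\mathbb R^N$ is covered by the zero sets of finitely many differences of quadratic forms. One difference vanishes identically, and the corresponding element $\tau'^{-1}\tau$ works. ∎

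### 4.2 Geometry of the input space

Let $X$ be $\mathbb FP^n$ (with $\epsilon=1$) or $\mathbb FH^n$ (with $\epsilon=-1$). Here $\mathbb F\in\{\mathbb C,\mathbb H,\mathbb O\}$ has real dimension $\nu$, $n\ge2$, and $n=2$ for $\mathbb O$. Sectional curvatures lie between $\epsilon$ and $4\epsilon$. We use the following standard facts (Besse, 1978, Ch. 3; Mostow, 1973, §19; Harvey, 1990, Chs. 6 and 14).

**(G1)** We have $T_oX=\mathbb F^n$. The group $G_o$ is $U(n)$ extended by conjugation, $Sp(n)Sp(1)$, or $Spin(9)$. It contains the automorphisms of $\mathbb F$, acting coordinatewise. Each $v\ne0$ lies in a unique $\mathbb F$-line, with orthogonal projection $\pi_v$, and $G_o$ permutes these lines. The stabilizer of an $\mathbb F$-line is transitive on pairs of unit vectors, one in the line and one orthogonal to it. For $\mathbb F\neq\mathbb C$ it acts on the line as $SO(\nu)$, with finite kernel when $\mathbb F=\mathbb O$.

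**(G2)** The exponential of an $\mathbb F$-line is a totally geodesic sphere or real hyperbolic space of dimension $\nu$, called a *line* of $X$. Two distinct points lie on exactly one line. The *complex plane* $\exp_o(\mathbb C^2)$ is a totally geodesic $\mathbb CP^2$ or $\mathbb CH^2$, and its isometries extend to $X$.

**(G3)** Let $J$ be the Jordan algebra of matrices that are self-adjoint for $(a|b)=\bar a_0b_0+\epsilon\sum_{k=1}^n\bar a_kb_k$, with product $A\circ B=(AB+BA)/2$. Then $X$ is a spanning set of trace-one idempotents in $J$, and $G$ acts by trace-preserving automorphisms. For unit $b$, the point $\exp_o(tb)$ is the projection onto $(\cos t,b\sin t)$, with hyperbolic functions if $\epsilon=-1$.

Over $\mathbb C$ and $\mathbb H$, we write $\hat x$ for a unit vector representing $x$. Lists of representing vectors with equal Gram matrices give isometric lists of points, by Witt's theorem. The spans are nondegenerate because the form is definite or has signature $(1,n)$.

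**Pairs.** By (G1), a pair of tangent vectors $(v,b)$ with $v\neq0$ can be moved to $((r,0,\dots),(\alpha,s,0,\dots))$, where $r,s\ge0$, $\alpha\in\mathbb C$ and $\operatorname{Im}\alpha\ge0$. Its $G_o$-orbit is therefore determined by

$$|v|,\quad |b|,\quad\langle v,b\rangle,\quad|\pi_vb|.\tag{1}$$

**Triples.** In particular, any three points can be moved into the complex plane. There the numbers

$$\operatorname{tr}(x_i\circ x_j)=|(\hat x_i|\hat x_j)|^2,\qquad \operatorname{tr}(x_1\circ(x_2\circ x_3))=\operatorname{Re}\big[(\hat x_1|\hat x_2)(\hat x_2|\hat x_3)(\hat x_3|\hat x_1)\big]\tag{2}$$

determine the Gram matrix up to phases and conjugation. So they determine the triple up to isometry (Brehm, 1990).

**Derivatives.** Put $\ell_A(u)=\operatorname{tr}(A\circ u)$. For $a\in X$, the function $\ell_a$ is $\cos^2d(a,\cdot)$ or $\cosh^2d(a,\cdot)$. If $v$ points towards $a$, differentiating twice in the normal form above gives

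$$\nabla^2\ell_a(b,b)=2\epsilon\big((1-\ell_a)|\pi_vb|^2-\ell_a|b|^2\big).\tag{3}$$

Moreover,

$$\Delta\ell_A=2\epsilon\nu\big(\operatorname{tr}A-(n+1)\ell_A\big),\qquad \Gamma(\ell_A,\ell_B)=4\epsilon\big(\ell_{A\circ B}-\ell_A\ell_B\big).\tag{4}$$

The first identity is the trace of (3), extended linearly. It suffices to check the second at $o$. If $(A_{00},a)$ and $(B_{00},b)$ are the zeroth columns, then $\nabla\ell_A(o)=2\epsilon a$ and $(A\circ B)_{00}=A_{00}B_{00}+\epsilon\langle a,b\rangle$.

## 5 Counterexamples

We now exhibit noncongruent tasks that lift-free models cannot distinguish. By Lemma 1, and because $L(X,M)$ is nondecreasing in $M$, they give all the lower bounds in Theorem 1. Every context in this section has distinct labels, so a congruence cannot permute its points.

### 5.1 Tasks that defeat one or two layers

For one layer, take the target $o$ and the inputs $\exp_o(v)$ and $\exp_o(\pm2v)$, with $v\ne0$ short. The two signs give the same distances to the target but different distances between the inputs. Hence $L(X,2)\ge2$ on every space in the table.

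**Proposition 1.** *In the second and third rows of the table, $L(X,3)\ge3$.*

*Proof.* Let $\Lambda_1,\Lambda_2$ be the lines through $o$ tangent to the first two coordinate axes. Let $\sigma$ be the orthogonal map of $\mathbb F^n$ that conjugates the first coordinate only. Put $T=\exp_o\circ\,\sigma\circ\exp_o^{-1}$, defined off the cut locus. This map preserves volume, since the volume density in normal coordinates is radial.

If $v$ lies on either axis, then $(v,b)$ and $(\sigma v,\sigma b)$ have the same invariants (1). Thus $d(Ta,Tu)=d(a,u)$ for $a\in\Lambda_1\cup\Lambda_2$, wherever $T$ is defined.

Suppose that the inputs and the target lie in $\Lambda_1\cup\Lambda_2$, near $o$. Then $h(TZ,Tu)=h(Z,u)$ for $h\in\mathcal N_1$, and $k(Tx,Tu)=k(x,u)$ for every kernel. Changing variables gives $(Z,x)\sim_2(TZ,Tx)$.

Take $x,x_1,x_2,x_3$ near $o$ in the directions $e_1,ie_1,e_2,ie_2$. A congruence between the two tasks would preserve both lines and so fix $o$. Its differential would fix $e_1,e_2,ie_2$ and negate $ie_1$. This is impossible, because it must preserve the curvature $R(e_1,ie_1,e_2,ie_2)=\pm2$, computed in the complex plane. ∎

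### 5.2 Tasks that defeat every depth

Let $X$ be in the third row. We choose a line $\Lambda$, an open set $X^\circ$ of full measure, maps $p,q$ on $X^\circ$, and a subgroup $N\le G$.

- For $\mathbb F=\mathbb H$ or $\mathbb O$, take any line. Let $q(u)=d(u,\Lambda)$, let $p(u)$ be the nearest point of $\Lambda$, and let $N$ be the stabilizer of $\Lambda$. Take $X^\circ=X$ in the hyperbolic case and $X^\circ=\{q<\pi/2\}$ in the projective case.
- For $\mathbb CP^n$, write $\hat u=(\alpha,\beta)\in\mathbb C^2\oplus\mathbb C^{n-1}$. Take $\Lambda=\{\beta=0\}$, $X^\circ=\{\alpha\ne0\}$, $p(u)=[\alpha]$ and $q(u)=\beta\beta^*$. Let $N=U(2)$ act on $\alpha$.

In both cases $N$ preserves $q$ and commutes with $p$. The map $(p,q)$ is a proper surjection onto $\Lambda\times q(X^\circ)$. Furthermore, for $a,a'\in\Lambda$,

$$d(a,p(u))=d(a',p(u'))\ \text{ and }\ q(u)=q(u')\quad\Longrightarrow\quad(a',u')\in N(a,u).\tag{5}$$

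Indeed, $N$ is transitive on equidistant pairs in $\Lambda$, so we may assume $a=a'$ and $p(u)=p(u')$. In the first case, (G1) then moves one normal direction to the other while fixing $a$ and $p(u)$. In the second case, a scalar in $U(2)$ takes $u$ to $u'$.

Let $\Sigma$ be any group of isometries of $\Lambda$. Its elements need not extend to $X$. Call a bounded continuous function $h$ on $X$ *$\Sigma$-symmetric* if $h(u)=h(u')$ whenever $u,u'\in X^\circ$, $q(u)=q(u')$ and $p(u')\in\Sigma p(u)$.

**Lemma 4.** *If $h$ is $\Sigma$-symmetric, then so is $k*h$ for every kernel $k$.*

*Proof.* On $X^\circ$ write $h=\bar h(p,q)$, with $\bar h$ bounded and continuous. Let $\kappa_r$ be a radial approximate identity on $\Lambda$. By Fubini and dominated convergence,

$$(k*h)(u)=\lim_{r\to0}\int_\Lambda I_r(a,u)\,da,\qquad I_r(a,u)=\int_{X^\circ}k(u,v)\,\kappa_r\big(d(a,p(v))\big)\,\bar h(a,q(v))\,dv .$$

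Suppose $q(u')=q(u)$ and $p(u')=\sigma p(u)$ with $\sigma\in\Sigma$. For each $a$, (5) provides $g\in N$ with $g(a,u)=(\sigma a,u')$. Substituting $v\mapsto gv$ and using $\bar h(\sigma a,\cdot)=\bar h(a,\cdot)$ gives $I_r(\sigma a,u')=I_r(a,u)$. Now integrate over $a$. ∎

By (5), a radial kernel centred at a $\Sigma$-fixed point of $\Lambda$ is $\Sigma$-symmetric. On $\mathbb CP^n$, so is one centred at a point with $\alpha=0$, since it depends only on $q$. If all inputs are of these kinds, Lemma 4 and induction show that every lift-free model is $\Sigma$-symmetric in its target.

**Proposition 2.** *In the third row, some four-point context has two targets that give noncongruent tasks and are $\sim_L$-equivalent for all $L$.*

*Proof.* **Complex case.** Take

$$x_1=[e_0],\quad x_2=[e_0+e_1],\quad x_3=[e_2],\quad x_4=[e_2+e_3],\qquad x^\pm=[e_0\pm ie_1+e_2+ie_3].$$

Let $\Sigma$ be generated by complex conjugation of $\Lambda$. Every lift-free model then agrees at $x^+$ and $x^-$. However, the isometry invariant

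$$\operatorname{Im}\operatorname{Tr}(x_1x_2x)\cdot\operatorname{Im}\operatorname{Tr}(x_3x_4x),$$

where $\operatorname{Tr}$ is the complex matrix trace, equals $\pm1/64$ at $x^\pm$.

For the other two cases, take $x_1\in\Lambda$. Let $x_2,x_3,x_4$ be the exponentials of three short independent vectors in $T_{x_1}\Lambda$. Let $\Sigma\cong O(\nu-3)$ be the group of all isometries of $\Lambda$ fixing these points. An isometry of $X$ that fixes the four points preserves $\Lambda$ and fixes the three vectors.

**Quaternionic case.** By (G1), such an isometry acts on $T_{x_1}\Lambda$ through $SO(4)$, so it fixes $\Lambda$ pointwise. But $\Sigma$ contains a reflection. Any two distinct points of $\Lambda$ exchanged by this reflection are the required targets.

**Octonionic case.** By (G1), such isometries form a group of dimension $\dim SO(5)=10$. Take $u\in X^\circ\setminus\Lambda$ with $p(u)$ not fixed by $\Sigma$. Every lift-free model is constant on

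$$\{u':q(u')=q(u),\ p(u')\in\Sigma p(u)\}.$$

This set is an $S^7$-bundle over $S^4$. It has dimension $11$, so it is not contained in one orbit of that group. ∎

## 6 Discussion

On a two-point homogeneous space, four context points decide whether an EquivCNP can be made lift-free. If lift-free models are universal for four points, then three layers suffice for every bounded context size. Otherwise no depth or width suffices. The counterexamples are special configurations, and Theorem 2 shows that they must be special once the context has at least $\dim X$ points.

We give no bounds on width or discretization error, and our upper bounds concern contexts of bounded size. Theorem 2 covers symmetric spaces of higher rank, such as Grassmannians and positive definite matrices, but we have not determined their worst-case depth.

## Supplementary Material

## A. Proof of Theorem 1

It remains to prove the upper bounds. By Lemma 1, we must show that $(Z,x)\sim_L(Z',x')$ implies congruence for each finite entry $L$ of the table.

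From now on, $x_1,\dots,x_m$ are the *distinct* inputs of $Z$, and $w_i$ is the sum of $\phi(y)$ over the labels observed at $x_i$. By Newton's identities, $w_i$ determines those labels as a multiset. Its first coordinate $w_{i0}$ is positive. Since all kernels are radial, $(Z,u)\sim_1(Z',u')$ means

$$\sum_iw_i\,\delta_{d(u,x_i)}=\sum_iw_i'\,\delta_{d(u',x_i')}.\tag{6}$$

This settles $M=1$.

Assume $L\ge2$. Call $u$ *generic* if the distances $d(u,x_i)$ are distinct, which holds for almost every $u$. Applying Lemma 2 and (6) to a generic point gives $m'\ge m$, and symmetry gives $m'=m$. Therefore, whenever $u$ is generic and $u'$ is a partner, the inputs can be ordered so that

$$w_i=w_i',\qquad d(u,x_i)=d(u',x_i').\tag{7}$$

### A.1 Two layers in constant curvature

On $\mathbb R^n$, $S^n$ and $\mathbb RH^n$, let $f_i$ be $d(\cdot,x_i)^2$, $\cos d(\cdot,x_i)$ and $\cosh d(\cdot,x_i)$ respectively. By (7), Lemma 3 applies to $c=(w_i,f_i)_{i\le m}$, with $S$ the permutation group. After reordering, the weights, the values $f_i(x)$ and the Gram matrix of the vectors $\nabla f_i(x)$ agree with their primed versions.

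The stabilizer is $O(n)$, so some isometry takes $x$ to $x'$ and each $\nabla f_i(x)$ to $\nabla f_i'(x')$. The triple $(x,f_i(x),\nabla f_i(x))$ determines $x_i$. Hence the tasks are congruent.

On $\mathbb RP^n$, lift neighbourhoods of the targets to $S^n$ and take $f_i(u)=\langle\hat u,\hat x_i\rangle$. The same proof applies when $S$ is enlarged by the sign changes of the $f_i$.

### A.2 Two layers for two inputs

From here on, $X$ is as in Section 4.2. The case $m=1$ follows from (6), so let $m=2$. Apply Lemma 3 to $(w_i,\ell_{x_i})_{i\le2}$. By (4), after reordering, the quantities $w_i$, $\ell_{x_i}(x)$ and $\ell_{x_1\circ x_2}(x)$ agree. Lemma 2 with $u=x_1$ shows that $d(x_1,x_2)$ agrees too. Thus all the invariants (2) of the triple $(x,x_1,x_2)$ agree.

### A.3 Three layers in the complex case

The following lemma holds for all three algebras $\mathbb F$.

**Lemma 5.** *Let $(Z,u)\sim_2(Z',u')$ with $u$ generic, and order the inputs as in (7). For real $a_i$, put $A=\sum a_ix_i$ and $A'=\sum a_ix_i'$. Then, for $j=1,2,3$,*

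$$\ell_{A^j}(u)=\ell_{A'^j}(u'),\qquad\operatorname{tr}A^j=\operatorname{tr}A'^j .$$

*Proof.* Write $\lambda_j=\ell_{A^j}$ and $t_j=\operatorname{tr}A^j$. Choose $\chi\in C_c(\mathbb R)$ with $\chi(s)=a_is/w_{i0}$ near each $s=\ell_{x_i}(u)$. Use $\psi(v,a)=\chi(\ell_a(v))$ as an encoder kernel. Its first channel equals $\lambda_1$ near $u$ on $Z$, and $\lambda_1'$ near $u'$ on $Z'$.

Call a pair of smooth functions $(P,P')$ *matched* if $\Delta^jP(u)=\Delta^jP'(u')$ for all $j\ge0$. Matched pairs form a vector space that is closed under $D=\epsilon\Delta/2$. Every power of $\lambda_1$ is matched with its primed version. To see this, apply the kernel $\Delta^j\kappa_r$, where $\kappa_r$ is a smooth radial approximate identity supported within distance $r$, and let $r\to0$.

We have $t_1=t_1'$, and (4) gives

$$\begin{aligned}
D\lambda_j&=\nu t_j-\nu(n+1)\lambda_j,\\
D\lambda_1^2&=4\lambda_2+P_2(\lambda_1),\qquad D\lambda_1^3=12\lambda_1\lambda_2+P_3(\lambda_1),\\
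D(\lambda_1\lambda_2)&=4\lambda_3+\nu(t_2\lambda_1+t_1\lambda_2)-(2\nu(n+1)+4)\lambda_1\lambda_2 .
\end{aligned}$$

The polynomials $P_2,P_3$ depend only on $\nu,n,t_1$. It follows in turn that $\lambda_2$, $t_2$, $\lambda_1\lambda_2$, $\lambda_3$ and $t_3$ are matched. ∎

Now let $\mathbb F=\mathbb C$ and $(Z,x)\sim_3(Z',x')$. For generic $u$ with all $(\hat u|\hat x_i)\neq0$, put

$$\xi_i=\hat x_i\,(\hat u|\hat x_i)^{-1},\qquad g_{ij}=(\xi_i|\xi_j).\tag{8}$$

Join distinct indices $i,j$ by an edge if $(\hat x_i|\hat x_j)\ne0$. For $i\neq k$, both $g_{ik}$ and $g_{ij}g_{jk}$ are positive multiples of a constant divided by $\overline{(\hat u|\hat x_i)}(\hat u|\hat x_k)$. The vectors $\hat x_i,\hat x_k$ are independent. So, for almost every $u$, each of these numbers is nonreal unless it is zero. Choose such a $u$ and a partner $u'$.

Since $g_{ii}=1/\ell_{x_i}(u)=g_{ii}'$, Lemma 5 applies to $A=\sum a_ig_{ii}x_i=\sum a_i\,\xi_i(\xi_i|\cdot)$. Comparing coefficients of the $a_i$ shows that the following agree with their primed versions, for distinct $i,j,k$:

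$$\operatorname{Re}g_{ij},\qquad|g_{ij}|,\qquad\operatorname{Re}(g_{ij}g_{jk}+g_{jk}g_{ki}+g_{ki}g_{ij}),\qquad\operatorname{Re}(g_{ij}g_{jk}g_{ki}).$$

Give each edge the sign $+$ if $g_{ij}'=g_{ij}$ and the sign $-$ if $g_{ij}'=\bar g_{ij}$. Suppose that adjacent edges $ij$ and $jk$ have different signs.

- If $g_{ki}=0$, the third quantity forces $\operatorname{Im}g_{ij}\operatorname{Im}g_{jk}=0$.
- Otherwise one edge of the triangle differs in sign from the other two. Rename it $ki$. The fourth quantity forces $\operatorname{Im}(g_{ij}g_{jk})\operatorname{Im}g_{ki}=0$.

Both conclusions contradict the choice of $u$. Hence the sign is constant on each connected component.

At most one component contains an edge in each case we need. This is clear for $m\le3$. On $\mathbb CH^n$ the graph is complete. On $\mathbb CP^2$, two such components would span orthogonal subspaces of $\mathbb C^3$, each of dimension at least two.

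The Gram matrices of $(\hat u,\xi_1,\dots,\xi_m)$ and of the primed list are therefore equal or conjugate. So $(Z,u)$ and $(Z',u')$ are congruent. Let $u\to x$. Then $u'\to x'$, and congruence passes to the limit.

### A.4 Three layers for three quaternionic or octonionic inputs

Let $m=3$ and $(Z,x)\sim_3(Z',x')$.

**Step 1: aligning the contexts.** Let $c(u)$ list the weights $w_i$, the constants (2), and the values $\ell_{x_i}(u)$ and $\ell_{x_i\circ x_j}(u)$. Reordering the inputs permutes its coordinates. By Lemmas 2 and 5, Lemma 3 applies.

The contexts are therefore congruent, and we may assume $Z'=Z$. By (4), we also obtain

$$\ell_A(x)=\ell_A(x')\quad\text{for all }A\in B,\tag{9}$$

where $B$ is the span of the elements $x_i$, $x_i\circ x_j$ and $x_k\circ(x_i\circ x_j)$ with distinct indices.

**Step 2: $B$ is a Jordan subalgebra.** Move the inputs into the complex plane. Put $\gamma_{ij}=(\hat x_i|\hat x_j)$, and let $[\alpha]_{ij}$ be the sum of $\alpha\hat x_i(\hat x_j|\cdot)$ and its adjoint. Then $B$ is spanned by the $x_i$ together with

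$$x_ix_j+x_jx_i=[\gamma_{ij}]_{ij},\qquad x_ix_kx_j+x_jx_kx_i=[\gamma_{ik}\gamma_{kj}]_{ij}.$$

If $\gamma_{12}\gamma_{23}\gamma_{31}$ is nonreal, then $B$ is the span of all $[\alpha]_{ij}$ with $\alpha\in\mathbb C$. Otherwise, choose phases that make every $\gamma_{ij}$ real. Then $B$ is the span of the $[1]_{ij}$ with $i,j$ in the same component of the graph $\{\gamma_{ij}\ne0\}$. Both spans are closed under $\circ$.

**Step 3: moving the target.** By Step 2 and (4), polynomials $P$ in the functions $\ell_A$, $A\in B$, are closed under $\Delta$. Thus $\Delta^jP(x)=\Delta^jP(x')$ for all $j$.

Choose $g\in G$ with $gx=x'$, and average $P-P\circ g$ over the stabilizer of $x$. The result is a radial analytic function $F$ with $\Delta^jF(x)=0$ for all $j$. It vanishes, since a lowest Taylor term $a|v|^{2j}$ with $a\ne0$ would give $\Delta^jF(x)\ne0$.

Consequently, the uniform measures on small spheres of equal radius about $x$ and $x'$ have the same moments under $u\mapsto(\ell_A(u))_{A\in B}$. Their images therefore have the same support. So every $u$ near $x$ has a point $u'$, at the same distance from $x'$, such that $(u,u')$ satisfies (9). Since congruence is closed, we may assume that $\ell_{x_i}(x)\notin\{0,1\}$ for all $i$.

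**Step 4: the quaternionic case.** Define $g_{ij}$ and $g_{ij}'$ by (8), using $x$ and $x'$ in place of $u$. By (9) and $Z=Z'$, the following agree:

$$g_{ii},\qquad\operatorname{Re}g_{ij},\qquad|g_{ij}|,\qquad\operatorname{Re}(g_{ik}g_{kj}),\qquad\operatorname{Re}(g_{12}g_{23}g_{31}).$$

So the imaginary parts of $g_{12},g_{23},g_{31}$ have the same inner products and the same determinant as their primed versions. They differ by an element of $SO(3)$, which means that $g_{ij}'=\bar\zeta g_{ij}\zeta$ for a unit quaternion $\zeta$. Replacing $\hat x$ by $\hat x\zeta$ makes the Gram matrices equal. Hence the tasks are congruent.

**Step 5: the octonionic case.** Put $f_i=\ell_{x_i}$, and let $v_i$ be the unit direction from $x$ to $x_i$. Then $\nabla f_i(x)$ is a nonzero multiple of $v_i$, with a factor determined by $f_i(x)$. We have

$$2\nabla^2f_i(\nabla f_j,\nabla f_k)=\Gamma(f_j,\Gamma(f_i,f_k))+\Gamma(f_k,\Gamma(f_i,f_j))-\Gamma(f_i,\Gamma(f_j,f_k)).$$

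By (3), (4) and (9), the numbers $\langle v_j,v_k\rangle$ and $\langle\pi_{v_i}v_j,v_k\rangle$ therefore agree at the two targets. It remains to show that they determine $(v_1,v_2,v_3)$ up to $Spin(9)$.

These numbers detect whether the vectors lie in one $\mathbb O$-line. If they do, the claim follows because the stabilizer of that line acts as $SO(8)$. Otherwise, after renumbering, (G1) gives the normal form

$$v_1=(1,0),\qquad v_2=(a,s),\qquad v_3=(b,c),\qquad s>0.$$

The inner products and the projection $\pi_{v_1}$ determine the Gram matrices of $(1,a,b)$ and of $(s,c)$.

Let $\eta(\alpha,\beta)=(|\alpha|^2-|\beta|^2,\,2\alpha\bar\beta)\in\mathbb R\oplus\mathbb O$ be the Hopf map. For unit $v$ it satisfies $2|\pi_vz|^2=|z|^2+\langle\eta(v),\eta(z)\rangle$. Write $\eta_{jk}$ for its polarization at $v_j,v_k$. Then all products $\langle\eta_{ii},\eta_{jk}\rangle$ are known, as are the $\mathbb R$-components of the $\eta_{jk}$. The $\mathbb O$-components of $\eta_{22},\eta_{33},\eta_{12},\eta_{13}$ are $2sa,\ 2b\bar c,\ s,\ \bar c$. Hence we know

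$$\langle a,\bar c\rangle,\qquad\langle b,c\rangle,\qquad\langle a,b\bar c\rangle .$$

We now have the real parts of $a,b,c$, their inner products, and $\langle\operatorname{Im}a,\operatorname{Im}b\operatorname{Im}c\rangle$. These determine $(a,b,c)$ up to $G_2=\operatorname{Aut}\mathbb O$. Indeed, $G_2$ is transitive on orthonormal imaginary pairs $(e,e')$. The stabilizer of such a pair is transitive on the unit vectors orthogonal to $1,e,e',ee'$ (Harvey, 1990, Ch. 6). Since $G_2\subset G_o$, the tasks are congruent. ∎

## B. Proof of Theorem 2

**Analytic invariants.** The manifold $X$ is analytic, and its metric is analytic and complete. By Grauert (1958), $X$ embeds analytically in a Euclidean space. Restricting polynomials and averaging over $G_o$ shows that analytic $G_o$-invariant functions approximate smooth ones in $C^1$ on compact sets.

Each such function $f_0$ gives an analytic $G$-invariant function $f(go,v)=f_0(g^{-1}v)$ on $X^2$. Let $\mathcal A$ be the algebra of these functions. It separates the $G$-orbits in $X^2$. After multiplication by a smooth invariant cutoff, each $f\in\mathcal A$ becomes a kernel that equals $f$ on any prescribed bounded range of distances.

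**Part 2.** Regularity is an open condition because being an immersion at a point is open. Choose $j$ inputs at distinct small positive distances from $x$, in directions that span $T_xX$. Radial bump kernels isolate the individual distance functions in the first encoder channel. So this task is regular.

Replace these kernels by $C^1$-close members $f_l$ of $\mathcal A$. The map $x\mapsto(\sum_if_l(x,x_i))_l$ is still an immersion at this configuration. The configurations where it fails to be one form a proper analytic subset of the connected manifold $X^{j+1}$. This subset has measure zero, and it does not depend on the labels.

**Part 1.** Let $(Z,x)\sim_3(Z',x')$ be regular tasks. By Lemma 1, it suffices to show that they differ by an element of $\widehat G$ and a reordering.

Choose an encoder $E$ and a small $r$ such that $E(Z',\cdot)$ is injective on $B(x',3r)$. For $u\in B(x,r)$, Lemma 2 gives a partner $g(u)\in B(x',r)$ with $(Z,u)\sim_2(Z',g(u))$. In particular, $g(x)=x'$.

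For $u,v\in B(x,r)$, a second application of Lemma 2 gives $v'$ with $(g(u),v')\in G(u,v)$ and $(Z,v)\sim_1(Z',v')$. Then $v'\in B(x',3r)$, and

$$E(Z',v')=E(Z,v)=E(Z',g(v)).$$

So $v'=g(v)$. Thus $g$ preserves the orbit of every pair in $B(x,r)$, and in particular it preserves distances. By invariance of domain and the Myers–Steenrod theorem, it is a local isometry.

An isometry between connected open subsets of complete, simply connected analytic Riemannian manifolds extends to a global isometry (Kobayashi & Nomizu, 1963, Ch. VI, §6). A lift of $g$ therefore extends to an isometry $\tilde g$ of the universal cover $\varpi:\widetilde X\to X$. For $f\in\mathcal A$, the identity

$$f(\varpi\tilde g\tilde u,\varpi\tilde g\tilde v)=f(\varpi\tilde u,\varpi\tilde v)$$

holds on an open set, and hence everywhere. The algebra $\mathcal A$ separates orbits, and the diagonal is one orbit. So $\tilde g$ descends to an element $g\in\widehat G$.

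For $f\in\mathcal A$ and $u\in B(x,r)$, agreement of the encoders gives

$$\sum_iw_if(u,x_i)=\sum_iw_i'f(u,g^{-1}x_i').$$

By analyticity this holds for all $u\in X$. Given $u$, choose $f\in\mathcal A$ with $f(u,u)=1$ and with $f(u,a)=0$ for each of the finitely many points $a\neq u$ in the two sums. It follows that $Z$ and $g^{-1}Z'$ have the same weight at $u$. Hence $gZ=Z'$ up to order, as required.

**Two layers do not suffice.** Take the tasks of Proposition 1 on $\mathbb CH^2$ and add the input $o$ with a new label. Choose the points so that the four distances from the target are distinct and small. The directions from the target to $o$ and $x_1$ span $T_x\Lambda_1$. The directions to $x_2$ and $x_3$ have nonzero normal components that differ by a purely imaginary factor, so all four directions span $T_xX$. The same holds after applying $T$. Both tasks are therefore regular, and they remain noncongruent and $\sim_2$-equivalent. ∎
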